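\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\begin{document}
\title{3-D Velocity-Regulated Nonholonomic Source Seeking: Nonlocal Convergence and Small-Bias Parking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the law of Lin, Song, You and Wu, which steers a nonholonomic vehicle to a source in three dimensions with one offset sensor and no position measurement. Its original analysis is local and needs a spherical quadratic field and a high probing frequency. Leaving the law unchanged, we derive an exact Lyapunov identity and obtain explicit regions of attraction without averaging. For $C^2$ fields with one critical point and compact superlevel sets, convergence is semi-global and practical at any amplitude, frequency and feedback gains, provided that the sensor offset and bias velocity are small and the filter is suitably initialized. One tuning serves all initial positions when the field has bounded first and second derivatives and a suitable gradient bound at infinity. For a class of radial fields containing the quadratic one, at small bias, high frequency and generic amplitude, we also classify the limits of the solutions in these regions. Two explicit indices decide whether the pitch generically settles at a level, vertical or oblique angle. The classification covers the whole state space if the derivatives of the field are bounded and the filter is fast enough, and it corrects an amplitude rule of the original preprint.
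\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ocating} the origin of a chemical, acoustic or thermal signal is a basic task for an autonomous vehicle. Under water or underground, the vehicle may have to do so from one scalar reading, without knowing where it is. Extremum seeking suits this task because it needs neither a position fix nor a model of the field.

In the plane, Zhang et al. \cite{Zhang} tuned the forward velocity of a unicycle, and Cochran and Krstic \cite{CK} tuned its angular velocity. Cochran et al. \cite{Cochran} carried the second approach to three dimensions (3-D). Since a vehicle with constant speed cannot settle, Ghods and Krstic \cite{Ghods} fed the filtered reading to the forward velocity as well. Lin et al. \cite{Lin} extended this law to 3-D, and a planar stochastic version appears in \cite{LinS}. These analyses are local. In \cite{Lin} the field is spherical and quadratic, the frequency is large, and the vehicle must start near its limiting motion. Other fields and distant starts are treated there by simulation.

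Nonlocal results are available for other controllers. Matveev et al. \cite{Matveev} gave a hybrid 3-D controller at constant speed. Abdelgalil et al. \cite{AT,AET} obtained semi-global practical stability for a rigid body in nonradial fields. In \cite{AET} the field satisfies a gradient dominance inequality, the speed is of order $\sqrt\omega$, the sensor offset is $1/\sqrt\omega$, and the frequency $\omega$ is chosen after the set of initial states. Wang \cite{Wang} and Yang et al. \cite{Yang} recently proved planar semi-global results, also by averaging. Related work covers torque inputs in 3-D \cite{SK}, measurement noise \cite{SD} and removal of the residual error by time-varying gains \cite{Yilmaz}. Abdelgalil and Poveda \cite{AP} proved global practical stability for extremum seeking in $\mathbb R^n$ when all directions can be probed directly.

This paper keeps the law of \cite{Lin} and strengthens its convergence theory in two ways.

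First, Proposition~\ref{p1} gives explicit conditions for nonlocal convergence, with bounded noise and currents allowed. For $C^2$ single-peak fields with compact superlevel sets, the conditions hold at \emph{any} amplitude, frequency and feedback gains once the offset and bias are small and the filter is suitably initialized. Neither concavity nor symmetry is needed. For two classes of fields with bounded derivatives, one of them at zero bias, a single tuning works from all initial positions (Corollary~\ref{c1}). Thus both the high-frequency limit and the dependence on the initial set in \cite{AT,AET} are removed for these classes.

Second, Proposition~\ref{p2} finds the limit of every solution in the region of attraction, for a class of radial fields at small bias, high frequency and generic amplitude. At the amplitude $a=2$ used in \cite{Lin}, almost every such solution converges exponentially to a periodic motion with level mean pitch. This is an almost global statement if the field has bounded derivatives and the filter is fast enough. At $a=1.5$ the level motion attracts only a null set, contrary to \cite[Corollary 2]{Lin}.

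The main tool is the identity (\ref{id}). We combine it with a version of the persistent excitation argument of adaptive identification \cite{Anderson}. The classification uses Bessel averages as in \cite{Cochran,Lin} and the invariant cone method of hyperbolic dynamics \cite{KH}. All needed estimates are proved here.

Section II recalls the model and the control scheme. Section III proves the two propositions. Section IV turns them into rules for the parameters, and Section V gives examples.

\section{Problem Description and Control Scheme}
\subsection{Problem Description}
The vehicle has center $r\in\mathbb R^3$, pitch $\alpha$ and yaw $\theta$, both taken modulo $2\pi$. Its heading is
\[
n=n(\alpha,\theta)=(\cos\alpha\cos\theta,\ \cos\alpha\sin\theta,\ \sin\alpha).
\]
The sensor lies a distance $R>0$ ahead of the center. The motion and the reading are
\begin{equation}\label{model}
\dot r=vn+w(t),\qquad \dot\alpha=\psi_\alpha,\qquad \dot\theta=\psi_\theta,\qquad J=f(r+Rn)+d(t).
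\end{equation}
The unknown field $f$ is locally Lipschitz. The noise $d$ and the current $w$ are measurable and bounded, with $|w|\le U$. The model of \cite{Lin} is the \emph{nominal} case $d=0$, $U=0$. The goal is to approach the maximizer of $f$ using only $J$.

\subsection{Control Scheme}
Writing $\eta$ for the state of the washout filter, the law of \cite{Lin} is
\begin{equation}\label{law}
\begin{aligned}
v&=V_c+b\xi, & \psi_\alpha&=a\omega\cos\omega t+c_\alpha\xi\sin\omega t,\\
\xi&=J-\eta,\quad \dot\eta=h\xi,\qquad & \psi_\theta&=-a\omega\sin\omega t+c_\theta\xi\cos\omega t.
\end{aligned}
\end{equation}
Here $a,b,c_\alpha,c_\theta,h,\omega>0$, and $V_c\ge0$ is the bias velocity. The shifted angles $\hat\alpha=\alpha-a\sin\omega t$ and $\hat\theta=\theta-a\cos\omega t$ satisfy
\begin{equation}\label{hat}
\dot{\hat\alpha}=c_\alpha\xi\sin\omega t,\qquad \dot{\hat\theta}=c_\theta\xi\cos\omega t.
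\end{equation}
We use the abbreviations
\[
T=2\pi/\omega,\qquad \ell=Rh/b,\qquad \nu=(V_c+U)/b,\qquad \bar c=\max\{c_\alpha,c_\theta\}.
\]
Then $\dot r=b\xi n+p$, where $p=V_cn+w$ and $|p|\le b\nu$.

Let $N(\tau,\alpha)=n(\alpha+a\sin\tau,a\cos\tau)$, and let $\av{\cdot}$ denote the mean over $\tau\in[0,2\pi]$. The richness of the probing motion is measured by
\begin{equation}\label{sigma}
\sigma=\min\big\{\av{(u+g\cdot N)^2}^{1/2}:\ \alpha\in\mathbb R,\ (u,g)\in\mathbb R\times\mathbb R^3,\ u^2+|g|^2=1\big\}.
\end{equation}
This number depends only on $a$. Appendix~\ref{appA} shows that $0<\sigma\le1$ for every $a>0$. A constant yaw shift merely rotates $N$ and does not change $\sigma$.

\section{Stability of the Closed-loop System}
\subsection{An Exact Identity}
Choose a reference field $\varphi\in C^2(\mathbb R^3)$. It is used only in the analysis, and in our applications it is $f$ plus a constant. Define
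\[
u=\varphi(r)-\eta,\qquad g=R\nabla\varphi(r),\qquad \varepsilon=J-\varphi(r)-n\cdot g.
\]
Then
\begin{equation}\label{u}
\xi=u+n\cdot g+\varepsilon,\qquad \dot u=\frac bR\,\xi\,n\cdot g+\frac{p\cdot g}{R}-h\xi.
\end{equation}
Consider $Y=(\ell+u)e^{\eta/\ell}$. Since $h/\ell=b/R$, we have $\dot Y=e^{\eta/\ell}(\dot u+h\xi+bu\xi/R)$. Hence
\begin{equation}\label{id}
\dot Y=\frac bR\,e^{\eta/\ell}\Big[\xi(\xi-\varepsilon)+\frac{p\cdot g}{b}\Big].
\end{equation}
The frequency and the steering gains do not appear in (\ref{id}).

Call a state \emph{admissible} if $u>-\ell$, that is, if $Y>0$. For such states put
\begin{equation}\label{Psi}
\Psi=\ell\log\frac Y\ell=\varphi(r)-\ell\Big[\frac u\ell-\log\Big(1+\frac u\ell\Big)\Big]\le\varphi(r).
\end{equation}
Any lower bound on $\Psi$ is understood to include admissibility. If $\eta(0)\le\varphi(r(0))$, then $\Psi(0)\ge\eta(0)$. It therefore suffices to start the filter at a lower bound for the field at the initial position.

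\subsection{General Signal Fields}
Fix a level $\gamma$ for which $\cK=\{\varphi\ge\gamma\}$ is nonempty and compact. Let $G(r)$ and $L(r)$ be the maxima of $|\nabla\varphi|$ and $\|\nabla^2\varphi\|$ on the closed ball of radius $R$ about $r$. Define the continuous functions
\[
\Gamma=h+b(G+RL)+\bar cRG,\qquad K=\max\{1,\Gamma T\}.
\]
Let $E:\cK\to[0,\infty)$ be a continuous function such that, at all times and headings,
\begin{equation}\label{mis}
|\varepsilon|\le\max\Big\{E(r_0),\frac{\sigma|g|}{24K(r_0)}\Big\}\quad\text{whenever } r_0\in\cK,\ |r-r_0|\le R.
\end{equation}
The disturbances are summarized by a threshold $\Delta$, the set $\cN$ where the gradient is below it, and a level $\gamma_*$:
\[
\Delta=\frac{16KE}{\sigma}+\frac{128K^2\nu}{\sigma^2},\qquad
\cN=\{r\in\cK: R|\nabla\varphi(r)|\le\Delta(r)\},\qquad
\gamma_*=\min_{\cN}\Big(\varphi-\frac{2\Delta^2}{\ell}\Big).
\]
The set $\cN$ is compact and contains every maximizer of $\varphi$.

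\begin{assumption}\label{a1}
$\Delta>0$ on $\cK$, $\Delta\le\ell/2$ on $\cN$, and $\gamma_*\ge\gamma$.
\end{assumption}

We integrate (\ref{id}) over windows whose length depends on the solution. Let $r(t_0)\in\cK$, mark values at $t_0$ by a subscript $0$, and evaluate $G,L,\Gamma,K,E,\Delta$ at $r_0$. Put
\[
S=(u^2+|g|^2)^{1/2},\qquad s=\max\big\{\Delta,\min\{S_0,\ell+RG\}\big\},\qquad I(t)=\int_{t_0}^t|\xi|.
\]
The \emph{window} ends at the first time $t_1$ at which $\Gamma I=\sigma s/4$ or $t_1=t_0+T$. It is \emph{outer} if $S_0\ge\Delta$ and \emph{inner} otherwise.

\begin{lemma}\label{l1}
Under Assumption~\ref{a1}, the solution exists on the window and satisfies there
\begin{equation}\label{move}
|r-r_0|\le\frac R2\min\Big\{1,\frac s\ell\Big\},\qquad |u-u_0|+|g-g_0|\le\frac s2.
\end{equation}
An inner window ends with $\Psi(t_1)\ge\gamma_*$. For an outer window,
\begin{equation}\label{gain}
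Y(t_1)-Y_0\ge\frac bR\,e^{\eta_0/\ell}\,\frac{\sigma^2s^2}{64K^2}\,(t_1-t_0).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\Delta\le\ell/2$ on $\cN$ and $\Delta<RG$ on $\cK\setminus\cN$. Thus $s\le\ell+RG\le R\Gamma/b$. Also $\Gamma T\nu\le K\nu\le\sigma s/4$, so $\Gamma(I+\nu T)\le\sigma s/2$ on the window. It follows that
\[
|r-r_0|\le b(I+\nu T)\le\frac{bs}{2\Gamma},\qquad \frac{|\eta-\eta_0|}{\ell}\le\frac{bI}{R}\le\frac14.
\]
This excludes escape during the window and, since $\Gamma\ge h$, proves the first bound in (\ref{move}).

Let $\bar n(t)=n(\hat\alpha_0+a\sin\omega t,\hat\theta_0+a\cos\omega t)$ be the heading with the shifted angles frozen. The map $n$ is $1$-Lipschitz, so (\ref{hat}) gives $|n-\bar n|\le\bar cI$. Moreover $|u-u_0|\le(h+bG)(I+\nu T)$ and $|g-g_0|\le bRL(I+\nu T)$. Therefore
\begin{equation}\label{frozen}
|u-u_0|+|g-g_0|+|(n-\bar n)\cdot g_0|\le\Gamma(I+\nu T)\le\sigma s/2,
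\end{equation}
which completes (\ref{move}).

Put $\beta=\sigma s/K$. Since $|g_0|\le\min\{S_0,RG\}\le s$, we have $|g|\le3s/2$. Then (\ref{mis}) and $\Delta\le s$ give $|\varepsilon|\le\beta/16$ and $\nu|g|\le3\beta^2/256$. The bracket in (\ref{id}) is thus at least
\begin{equation}\label{br}
\tfrac34\xi^2-\varepsilon^2-\nu|g|\ge\tfrac34\xi^2-\beta^2/64.
\end{equation}

On an outer window $s\le S_0$. We claim that the root mean square of $\xi$ is at least $\beta/4$. If $t_1<t_0+T$, it is at least $I(t_1)/T=\sigma s/(4\Gamma T)\ge\beta/4$. If $t_1=t_0+T$, then $u_0+\bar n\cdot g_0$ has root mean square at least $\sigma s$ by (\ref{sigma}). It differs from $\xi$ by at most $\sigma s/2+\sigma s/16$, by (\ref{u}) and (\ref{frozen}). The claim follows in both cases. Now (\ref{id}) and (\ref{br}) give
\[
Y(t_1)-Y_0\ge\frac bR\,e^{\eta_0/\ell}\,\frac{3e^{-1/4}-e^{1/4}}{64}\,\beta^2(t_1-t_0).
\]
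Since $3e^{-1/4}-e^{1/4}>1$, this proves (\ref{gain}).

On an inner window $r_0\in\cN$ and $|u_0|<s=\Delta\le\ell/2$, so $Y_0\ge\ell e^{\eta_0/\ell}/2$. Using $bT/R=hT/\ell\le K/\ell$ in (\ref{id}) and (\ref{br}), we get
\[
Y(t_1)\ge Y_0-e^{\eta_0/\ell}\frac{\Delta^2}{32\ell}\ge Y_0\Big(1-\frac{\Delta^2}{16\ell^2}\Big).
\]
Hence $\Psi(t_1)\ge\Psi_0-\Delta^2/(8\ell)$. Finally, $x-\log(1+x)\le x^2$ for $|x|\le1/2$, so $\Psi_0\ge\varphi(r_0)-\Delta^2/\ell$. Thus $\Psi(t_1)\ge\gamma_*$.
\end{IEEEproof}

\begin{proposition}\label{p1}
Consider (\ref{model})--(\ref{law}) under Assumption~\ref{a1}. Every solution with $\Psi(0)\ge\gamma$ exists for all $t\ge0$, whatever its initial attitude, and has the following properties.

(i) At some finite time $\Psi\ge\gamma_*$, and from then on $r$ stays within $R/2$ of $\{\varphi\ge\gamma_*\}$.

(ii) If $r^*$ is the only critical point of $\varphi$ in $\cK$ and $\nabla^2\varphi(r^*)$ is negative definite, then
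\[
|r(t)-r^*|+|u(t)|\le Ce^{-\lambda t}\big(|r(0)-r^*|+|u(0)|\big)+C\max_{\cK}\Delta.
\]
The constants $C,\lambda>0$ depend only on $\varphi,\gamma,R,b,h,\sigma$ and an upper bound for $K$ on $\cK$.

The same statements hold from any other initial time.
\end{proposition}
\begin{IEEEproof}
By (\ref{Psi}), $\cS=\{(r,u):\Psi\ge\gamma\}$ is compact, and $r\in\cK$ on it. Form consecutive windows $[t_k,t_{k+1}]$. By Lemma~\ref{l1} and induction, the state is in $\cS$ at every $t_k$. By (\ref{move}) and (\ref{mis}), $\xi$ is bounded uniformly over the windows. Since $s\ge\min_\cK\Delta>0$, their lengths are bounded below, and the solution exists for all time.

Each outer window raises $Y$ by at least a fixed amount, and $Y$ is bounded on $\cS$. An inner window must therefore occur. From its end onward $\varphi(r(t_k))\ge\Psi(t_k)\ge\gamma_*$, and (\ref{move}) gives (i).

For (ii), note that $r^*$ is the unique maximizer of $\varphi$. Let $W=\ell e^{\varphi(r^*)/\ell}-Y$ and $\bar\Delta=\max_\cK\Delta$. The four functions
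\[
W,\qquad S^2,\qquad \min\{S,\ell\}^2,\qquad |r-r^*|^2+u^2
\]
are continuous on $\cS$ and vanish only at $(r^*,0)$. By Taylor's formula they are comparable up to constant factors near that point, hence on all of $\cS$. On an outer window, (\ref{gain}) then gives $W(t_{k+1})\le e^{-2\lambda(t_{k+1}-t_k)}W(t_k)$ for some $\lambda>0$. On an inner window, (\ref{move}) gives $S(t_{k+1})\le2\bar\Delta$. Consequently
\[
W(t_k)\le\max\{e^{-2\lambda t_k}W(0),\,C\bar\Delta^2\}.
\]
The estimate between these times follows from (\ref{move}), $s\le S(t_k)+\bar\Delta$ and $T\le K/h$. The initial phase of the probing signals was not used.
\end{IEEEproof}

\subsection{Radial Signal Fields}
We next determine what the vehicle does after reaching the source, which we place at the origin.

\begin{assumption}\label{a2}
The system is nominal and $f(r)=F(|r|^2)$, where $F\in C^\infty([0,\infty))$, $F'<0$ and $\liminf_{|r|\to\infty}|\nabla f|>0$. With $\varphi=f+F(R^2)-F(0)$, we have $|\varepsilon|\le\sigma|g|/24$ for all $r$ and $n$.
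\end{assumption}

The conditions on $F$ imply $f\to-\infty$ and $|\nabla f|\ge\mu\min\{|r|,1\}$ for some $\mu>0$. The quadratic field of \cite{Lin} satisfies Assumption~\ref{a2} for every $R$, because $\varepsilon=0$. For other profiles the bound on $\varepsilon$ holds for small $R$ whenever the second and third derivatives of $f$ are bounded. Indeed, $\varepsilon$ vanishes at $r=0$, and both $\varepsilon$ and
\[
\nabla_r\varepsilon=\nabla f(r+Rn)-\nabla f(r)-R\nabla^2f(r)n
\]
are uniformly $O(R^2)$. Hence $|\varepsilon|\le CR^2\min\{|r|,1\}\le CR|g|/\mu$.

Let $V_c>0$ and $\kappa=-2RF'(R^2)$. Let $Q(\theta)$ be the rotation by $\theta$ about the vertical unit vector $e_3$. Define $X=(\rho,y)$ and $\zeta$ by
\[
r=V_cQ(\hat\theta)\rho,\qquad F(R^2)-\eta=V_cy,\qquad \xi=V_c\zeta.
\]
The yaw drops out. With $N=N(\omega t,\hat\alpha)$ we obtain
\begin{equation}\label{red}
\dot\rho=(1+b\zeta)N-V_cc_\theta\zeta\cos(\omega t)\,e_3\times\rho,\qquad
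\dot y=-h\zeta,\qquad
\dot{\hat\alpha}=V_cc_\alpha\zeta\sin\omega t,
\end{equation}
where
\[
\zeta=y+\frac{F(R^2+2V_cR\rho\cdot N+V_c^2|\rho|^2)-F(R^2)}{V_c}.
\]
This function extends smoothly to $V_c=0$, with value $y-\kappa\rho\cdot N$.

Put $m=\av N$ and $\Sigma=\av{NN^{\mathsf T}}-mm^{\mathsf T}$. By (\ref{sigma}), $\Sigma$ is positive definite. At $V_c=0$ and fixed pitch $\alpha$, the averaged $X$-equation is affine. Its unique equilibrium is
\[
X_*(\alpha)=(\rho_*,\kappa\rho_*\cdot m),\qquad \rho_*=\Sigma^{-1}m/(b\kappa).
\]
There $\av{\zeta\sin\tau}=-\Phi(\alpha)/b$, where $\Phi=\av{N\sin\tau}\cdot\Sigma^{-1}m$.

Let $J_0,J_1$ be the Bessel functions of the first kind, and write $A_k=J_0(\sqrt k\,a)$ and $B_k=J_1(\sqrt k\,a)/\sqrt k$. Appendix~\ref{appA} shows that
\begin{equation}\label{Phi}
\Phi(\alpha)=\frac{\sin\alpha\cos\alpha\,(\Lambda_0\cos^2\alpha+\Lambda_1\sin^2\alpha)}{D(\alpha)},
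\end{equation}
where $D$ is smooth and positive, and
\begin{align*}
\Lambda_0&=\tfrac14A_1B_1(1+2A_4+A_8)-\tfrac12A_2B_2(1-A_4)-A_2A_5B_1,\\
\Lambda_1&=\tfrac14A_1B_1(1-A_8)-\tfrac12A_2B_2(1+A_4)+A_1A_5B_2.
\end{align*}
If $\Lambda_0\Lambda_1\ne0$, all zeros of $\Phi$ are simple. This condition excludes only a discrete set of amplitudes, since both indices are entire in $a$ and nonzero at $a=2$ (Section~\ref{ex}).

\begin{proposition}\label{p2}
Fix $a,b,c_\alpha,c_\theta,h,R>0$. Suppose that Assumption~\ref{a2} holds and $\Lambda_0\Lambda_1\ne0$. There are $V_1,\omega_1,M>0$, independent of $\gamma$, such that the following holds whenever
\[
0<V_c\le V_1,\qquad \omega\ge\max\{\omega_1,\,2\pi\max\nolimits_\cK\Gamma\}.
\]
Consider the solutions that satisfy $\Psi\ge\gamma$ at some time $t\ge0$.

(i) For each of them, $(X,\hat\alpha)$ converges exponentially to a $T$-periodic solution of (\ref{red}). This limit lies within $M(V_c+T)$ of $(X_*(\alpha_0),\alpha_0)$ for some zero $\alpha_0$ of $\Phi$.

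(ii) Outside a Lebesgue null set of initial states, $\Phi'(\alpha_0)>0$. Every zero with $\Phi'(\alpha_0)>0$ has such a periodic solution, which attracts a nonempty open set.

(iii) If $\alpha_0$ is a multiple of $\pi/2$, the vehicle \emph{parks}: its full state, including position and yaw, converges exponentially to a $T$-periodic solution. Along this solution the center moves in a set of diameter $O(V_cT)$.
\end{proposition}
\begin{IEEEproof}
Fix $\gamma_0<\varphi(0)$. By enlarging $\omega_1$ we may assume $\gamma\le\gamma_0$. On $\cK$ we have $K=1$, so we can take $E=0$ and $\Delta=128V_c/(b\sigma^2)$. Since $|\nabla f|\ge\mu\min\{|r|,1\}$, Assumption~\ref{a1} holds with $\gamma_*\ge\gamma_0$ for small $V_c$, uniformly in $\gamma$. By Proposition~\ref{p1}(i), $\Psi\ge\gamma_0$ at some time. Apply Proposition~\ref{p1}(ii) from that time with the level $\gamma_0$. Since $u=V_cy+f(r)-f(0)$, it follows that $X$ eventually stays in a ball independent of $V_c$, $\omega$ and $\gamma$.

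On bounded sets of $X$, the map advancing (\ref{red}) from $kT$ to $(k+1)T$ is smooth in the state and in $(T,V_c)$ near $(0,0)$. It is the identity at $T=0$, and it fixes the pitch at $V_c=0$. Its two increments are therefore divisible by $T$ and $TV_c$, respectively, and at $T=V_c=0$ the quotients are the averages computed above. Put $Z=X-X_*(\hat\alpha)$ and $\delta=T+V_c$. The map takes the form
\begin{equation}\label{map}
\begin{aligned}
Z^+&=Z+T\big[\mathcal A(\hat\alpha)Z+O(\delta)\big],\\
\hat\alpha^+&=\hat\alpha+TV_c\big[-(c_\alpha/b)\Phi(\hat\alpha)+\mathcal B(\hat\alpha)Z+O(\delta)\big].
\end{aligned}
\end{equation}
The remainders are $O(\delta)$ in $C^1$ with respect to $(Z,\hat\alpha)$, and $\mathcal B$ is a smooth row vector. The matrix $\mathcal A$ sends $(\rho,y)$ to $(b\av{\zeta N},-h\av\zeta)$, with $\zeta=y-\kappa\rho\cdot N$.

Use the Euclidean norm $\|(\rho,y)\|^2=\kappa|\rho|^2/b+y^2/h$. The corresponding inner product of $(\rho,y)$ with its image under $\mathcal A$ is
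\[
-\av{\zeta^2}\le-\sigma^2(y^2+\kappa^2|\rho|^2).
\]
Hence, for some $\lambda>0$ and all small $T$, uniformly in the pitch,
\begin{equation}\label{contr}
\|Z+T\mathcal AZ\|\le(1-\lambda T)\|Z\|.
\end{equation}
Appendix~\ref{appB} deduces (i) and (ii) from (\ref{map}) and (\ref{contr}). It also shows that there is at most one $T$-periodic solution in an $O(\delta)$ neighborhood of each $(X_*(\alpha_0),\alpha_0)$.

For (iii), let $\Pi=\mathrm{diag}(1,-1,-1)$ if $\alpha_0\in\{0,\pi\}$, and $\Pi=\mathrm{diag}(-1,1,1)$ if $\alpha_0=\pm\pi/2$. Then $n(2\alpha_0-\alpha,-\theta)=\Pi n(\alpha,\theta)$. Since $f$ is radial, the closed loop is invariant under
\[
(r,\eta,\alpha,\theta)(t)\mapsto(\Pi r,\eta,2\alpha_0-\alpha,-\theta)(t+T/2).
\]
Apart from the time shift, this sends $(\rho,y,\hat\alpha,\hat\theta)$ to $(\Pi\rho,y,2\alpha_0-\hat\alpha,-\hat\theta)$. By Appendix~\ref{appA}, $\Pi\rho_*(\alpha_0)=\rho_*(\alpha_0)$. By uniqueness, the periodic solution of (\ref{red}) is mapped to itself. The increment of $\hat\theta$ over its period thus equals its own negative, and is zero.

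Along any solution attracted to it, $\dot{\hat\theta}$ converges exponentially to a periodic function of mean zero. So $\hat\theta$, and with it $r$, converges exponentially to a periodic function. The bound on the diameter follows from $|\dot r|=O(V_c)$.
\end{IEEEproof}

\section{Parameter Selection}
We now verify the hypotheses for specific classes of fields. A fast filter removes the need for an admissible start.

\begin{lemma}\label{l2}
If $h\ge2b\sup|\nabla\varphi|$, $|\varepsilon|\le\ell/4$ everywhere and $\nu\le\ell/8$, then every solution becomes admissible in finite time.
\end{lemma}
\begin{IEEEproof}
Here $|g|\le\ell/2$. While $u\le-\ell$, (\ref{u}) gives $\xi\le-\ell/4$ and
\[
\dot u=\xi(b\,n\cdot\nabla\varphi-h)+p\cdot\nabla\varphi\ge h\ell/8-h\nu/2\ge h\ell/16.
\]
During this time $u$ and $\xi$ are bounded, so the solution cannot escape.
\end{IEEEproof}

The first rule restricts only the offset and the bias.

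\begin{corollary}\label{c1}
Let $f\in C^2$ have exactly one critical point $r^*$, and let $\{f\ge\gamma\}$ be compact for all $\gamma>\inf f$. Consider the nominal system with $\varphi=f$. Fix any $a,b,c_\alpha,c_\theta,h,\omega>0$ and any tolerance $\varrho>0$.

(a) For each $\gamma>\inf f$ there is $R_0>0$ such that, if $R\le R_0$ and $0\le V_c\le R^2$, every solution with $\Psi(0)\ge\gamma$ satisfies $\limsup_{t\to\infty}|r-r^*|\le\varrho$.

(b) Suppose also that $\nabla f$ and $\nabla^2f$ are bounded, and that $f\to-\infty$ and $\liminf|\nabla f|>0$ at infinity. Then $R_0$ is independent of $\gamma$. The conclusion holds for all admissible initial states, and for all initial states if $h\ge2b\sup|\nabla f|$.

(c) Suppose instead that $V_c=0$, that $\nabla f$ and $\nabla^2f$ are bounded, and that $\max_{|r'-r|\le1}\|\nabla^2f(r')\|\le C|\nabla f(r)|$ outside a compact set. Then $R_0$ is again independent of $\gamma$. If $f>0$ and $\inf f=0$, the conclusion holds from every position and attitude with $\eta(0)=0$.
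\end{corollary}
\begin{IEEEproof}
We may assume $R\le1/2$ and $\gamma\le\gamma_0$ for a fixed $\gamma_0\in(\inf f,f(r^*))$. Put
\[
H(r)=|\nabla f(r)|+\max_{|r'-r|\le1}\|\nabla^2f(r')\|.
\]
It is positive because $f$ is nowhere locally constant. By Taylor's formula, $E=R^2H$ satisfies (\ref{mis}). On $\cK$ the functions $K$ and $H$ are bounded uniformly in $R$. Hence $0<\Delta\le C'(R^2H+V_c)=O(R^2)$, whereas $\ell=Rh/b$. Also
\begin{equation}\label{Nset}
\cN\subset\{r\in\cK:|\nabla f|\le C'(RH+V_c/R)\}.
\end{equation}
As $R\to0$, this set shrinks to $r^*$. Thus $\gamma_*\to f(r^*)$, Assumption~\ref{a1} holds, and $\{f\ge\gamma_*\}$ shrinks to $r^*$. Proposition~\ref{p1}(i) gives (a).

In (b) and (c), the bounds on $K$ and $H$ hold on $\mathbb R^3$. For small $R$, the condition at infinity confines (\ref{Nset}) to a fixed compact set. The argument is therefore uniform in $\gamma$. Lemma~\ref{l2} gives the last claim of (b). The last claim of (c) follows from $\Psi(0)=\ell\log(1+f(r(0))/\ell)>0$.
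\end{IEEEproof}

\begin{remark}
Zero bias cannot be dropped from (c). Suppose $|f(r)|\le C|r|^{-2}$, $V_c>0$ and $(A_1,A_2)\ne(0,0)$. Choose $\hat\alpha(0)$ with $m\ne0$, and take $\hat\theta(0)=\eta(0)=0$ and $r(0)=x_0m/|m|$. As long as $\int_0^t|\xi|\le|m|/(2\bar c)$, (\ref{hat}) gives
\[
r\cdot m/|m|\ge x_0+V_c|m|t/2-2V_cT-b|m|/(2\bar c).
\]
Then $\int_0^t|\xi|\le2\int_0^t|J|=O(1/x_0)$ uniformly in $t$. For large $x_0$ the assumed bound on the integral is never reached, and the vehicle escapes to infinity.
\end{remark}

The second rule allows any offset and bias, and restricts $h$ and $\omega$ instead.

\begin{corollary}\label{c2}
Let $f\in C^2$ have maximizer $r^*$, let the eigenvalues of $-\nabla^2f$ lie in $[\mu,\bar L]$ with $\mu>0$, and let $|d|\le\bar d$. Put
\[
\varphi=f-\frac{R^2(\bar L+\mu)}4,\qquad E=\frac{R^2(\bar L-\mu)}4+\bar d,\qquad \Delta_\infty=\frac{16E}\sigma+\frac{128\nu}{\sigma^2}.
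\]
Suppose $\Delta_\infty>0$ and $h\ge2b\Delta_\infty/R$. There is $c_0>0$ such that, for all sufficiently large $\omega$, every solution with $\Psi(0)\ge\varphi(r^*)-c_0\omega^4$ satisfies
\[
\limsup_{t\to\infty}|r-r^*|\le\Delta_\infty\Big(\frac1{\mu R}+\frac2{\sqrt{\mu\ell}}\Big)+\frac R2.
\]
If $\nu=0$, each sufficiently large $\omega$ gives this bound for all admissible initial states.
\end{corollary}
\begin{IEEEproof}
Taylor's formula gives $|\varepsilon|\le E$. We have $\Gamma\le\Gamma_0+\Gamma_1|\nabla f|$ for constants $\Gamma_0,\Gamma_1$ independent of $\omega$. If $2T\Gamma_0\le1$, then $K>1$ implies $K\le2T\Gamma_1|\nabla f|$. Since $\Delta\le K^2\Delta_\infty$, a point of $\cN$ with $K>1$ must satisfy
\[
|\nabla f|\ge R/(4T^2\Gamma_1^2\Delta_\infty).
\]
But $|\nabla f|^2\le2\bar L(\varphi(r^*)-\varphi)$, so no such point exists for $\gamma=\varphi(r^*)-c_0\omega^4$ with $c_0$ small. If $\nu=0$, then $\Delta=K\Delta_\infty$, and such a point would force $R\le2T\Gamma_1\Delta_\infty$. This fails for large $\omega$, whatever $\gamma$ is.

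In both cases $\Delta=\Delta_\infty\le\ell/2$ on $\cN$. Strong concavity gives
\[
\varphi(r^*)-\gamma_*\le\Delta_\infty^2/(2\mu R^2)+2\Delta_\infty^2/\ell.
\]
So Assumption~\ref{a1} holds for large $\omega$ in the first case, and for all low enough $\gamma$ in the second. Now use Proposition~\ref{p1}(i) and $\mu|r-r^*|^2\le2(\varphi(r^*)-\varphi(r))$.
\end{IEEEproof}

The third rule shows how the amplitude selects the final pitch.

\begin{corollary}\label{c3}
In Proposition~\ref{p2}, the zeros of $\Phi$ that attract sets of positive measure are exactly the following.
\begin{center}
\begin{tabular}{ll}
\hline
Indices & Limiting pitch $\alpha_0$\\ \hline
$\Lambda_0>0,\ \Lambda_1>0$ & level: $0,\pi$\\
$\Lambda_0>0,\ \Lambda_1<0$ & level or vertical\\
$\Lambda_0<0,\ \Lambda_1<0$ & vertical: $\pm\pi/2$\\
$\Lambda_0<0,\ \Lambda_1>0$ & oblique: $\tan^2\alpha_0=-\Lambda_0/\Lambda_1$\\ \hline
\end{tabular}
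\end{center}
Suppose also that $\nabla f$ and $\nabla^2f$ are bounded and $h\ge2b\sup|\nabla f|$. Then, for all small $V_c>0$ and all large $\omega$, the conclusions of Proposition~\ref{p2} hold with no restriction on the initial state.
\end{corollary}
\begin{IEEEproof}
By (\ref{Phi}), $\Phi'$ has the sign of $\Lambda_0$ at the level zeros, of $-\Lambda_1$ at the vertical zeros, and of $\Lambda_1-\Lambda_0$ at the oblique zeros. The latter exist exactly when $\Lambda_0\Lambda_1<0$. Under the additional hypotheses $\Gamma$ is bounded on $\mathbb R^3$, so one frequency serves every $\gamma$. Also $|\varepsilon|\le|g|/24\le\ell/4$, so Lemma~\ref{l2} applies for small $V_c$.
\end{IEEEproof}

\section{Examples}\label{ex}
\subsection{Signal fields with spherical level sets}
The simulations in \cite{Lin} use $a=2$ and $a=1.5$. The power series of $J_0$ and $J_1$ give the values below. The errors in the two indices are less than $10^{-5}$.
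\begin{center}
\begin{tabular}{crr}
\hline
 & $a=2$ & $a=1.5$\\ \hline
$A_1$ & $0.223891$ & $0.511828$\\
$A_2$ & $-0.196548$ & $0.154515$\\
$A_4$ & $-0.397150$ & $-0.260052$\\
$A_5$ & $-0.326875$ & $-0.355631$\\
$A_8$ & $0.045830$ & $-0.370336$\\
$B_1$ & $0.576725$ & $0.557937$\\
$B_2$ & $0.282980$ & $0.400213$\\ \hline
$\Lambda_0$ & $0.00992$ & $-0.00048$\\
$\Lambda_1$ & $0.02686$ & $0.00210$\\ \hline
\end{tabular}
\end{center}

At $a=2$, almost every solution in Proposition~\ref{p2} parks at level pitch. For $f=f^*-q|r|^2$, its limiting distance from the source is
\[
\frac{2|A_2|\,V_c}{bqR\,(1+2A_4+A_8-4A_2^2)}+O\big(V_c(V_c+T)\big),
\]
with leading term about $4.05V_c/(bqR)$. The linear dependence on the bias in Proposition~\ref{p1}(ii) is therefore attained. For $f=-\sqrt{1+|r|^2}$ with small $R$ and $h\ge2b$, Corollary~\ref{c3} gives one tuning that parks the vehicle from almost every initial state.

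At $a=1.5$, almost every solution in Proposition~\ref{p2} tends to a mean pitch near $\pm0.445$ modulo $\pi$. This contradicts Corollary 2 of the preprint \cite{Lin}, which asserts local convergence to level pitch for $a\in[1.25,1.65]$ and small bias. The constant $\rho_1$ there contains $J_0(2a)$ where the averaged equations give $2J_0(2a)$, and this coefficient carries into the pitch stability test.

\subsection{Non-quadratic and non-concave signal fields}
Corollary~\ref{c1}(a) applies, for small offset and bias, to the three other fields simulated in \cite{Lin}. These are an elliptical quadratic, the transformed acoustic field $-\exp(-1/(4\pi|r|^2))$ extended by $0$ at the origin, and
\[
f=-x^2-(y-x^2)^2-y^2-(z-y^2)^2.
\]
The last field tends to $-\infty$. Its critical points satisfy $z=y^2$, $y=x^2/2$ and $x(1+x^2)=0$, so the origin is the only one. The decaying field $1/(1+|r|^2)$ satisfies Corollary~\ref{c1}(c).

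\section{Conclusion}
The identity (\ref{id}) yields nonlocal convergence of the law of \cite{Lin} without averaging, and global practical convergence under the conditions of Corollary~\ref{c1}(b) and (c). For the radial fields of Assumption~\ref{a2}, at small bias, high frequency and generic amplitude, two indices determine the limiting motions.

The explicit constants are conservative. For a quadratic field with positive bias, the guaranteed region has radius of order $\omega^2$, and we do not prove that one frequency serves all initial positions. The revolving motions at larger bias in \cite[Proposition 2]{Lin} are not classified here.

\appendices
\section{Computation of the Averages}\label{appA}
Taking $g=0$ in (\ref{sigma}) gives $\sigma\le1$. By compactness, $\sigma>0$ follows if $u+g\cdot N\equiv0$ forces $u=0$ and $g=0$.

The substitution $\tau\mapsto\pi-\tau$ changes only the sign of $N_2$. Since $N_2\not\equiv0$, we get $g_2=0$. With $x=\sin\tau$, the remaining identity is
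\[
u+g_1\cos(\alpha+ax)\cos\big(a\sqrt{1-x^2}\big)+g_3\sin(\alpha+ax)=0,\qquad |x|\le1.
\]
The left side is entire in $x$, so it vanishes for all real $x$. For $x>1$ the second cosine equals $\cosh(a\sqrt{x^2-1})$. Letting $x\to\infty$ with $\cos(\alpha+ax)=1$ gives $g_1=0$. Then $g_3=u=0$.

To compute $\Phi$, we use
\[
\av{\cos(ka\sin\tau)\cos(la\cos\tau)}=A_{k^2+l^2},\qquad
\av{\sin\tau\,\sin(a\sin\tau)\cos(la\cos\tau)}=B_{1+l^2}.
\]
The first formula is the integral representation of $J_0$, and the second follows by differentiating in $k$. They give
\[
m=(A_2\cos\alpha,\,0,\,A_1\sin\alpha),\qquad \av{N\sin\tau}=(-B_2\sin\alpha,\,0,\,B_1\cos\alpha).
\]
The matrix $P=\av{NN^{\mathsf T}}$ has $P_{12}=P_{23}=0$ and
\[
P_{11}=\frac{1+A_4+(A_4+A_8)\cos2\alpha}4,\qquad P_{33}=\frac{1-A_4\cos2\alpha}2,\qquad P_{13}=A_5\sin\alpha\cos\alpha.
\]
In particular, $\rho_*$ lies on the first axis at level pitch and on the third axis at vertical pitch.

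Restrict all vectors and matrices to coordinates $1$ and $3$, and let $D=\det\Sigma>0$. For $2\times2$ matrices the adjugate is linear and $\operatorname{adj}(mm^{\mathsf T})m=0$. Hence $\Sigma^{-1}m=\operatorname{adj}(P)m/D$, and
\[
D\Phi=\sin\alpha\cos\alpha\,\big[A_1B_1P_{11}-A_2B_2P_{33}-A_2A_5B_1\cos^2\alpha+A_1A_5B_2\sin^2\alpha\big].
\]
The bracket is affine in $\cos2\alpha$, and equals $\Lambda_0$ at $\alpha=0$ and $\Lambda_1$ at $\alpha=\pi/2$. This proves (\ref{Phi}).

\section{Limits of the Period Map}\label{appB}
We study the orbits of (\ref{map}) in the fixed ball found in the proof of Proposition~\ref{p2}. Throughout, $\delta$ is small and the constants do not depend on $T$ or $V_c$.

\emph{Localization.} By (\ref{contr}), $\|Z^+\|\le(1-\lambda T)\|Z\|+CT\delta$. For a suitable $C_0$, every orbit therefore enters the forward invariant set $\|Z\|\le C_0\delta$. There
\[
\hat\alpha^+-\hat\alpha=-TV_c\big[(c_\alpha/b)\Phi(\hat\alpha)+O(\delta)\big].
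\]
The zeros of $\Phi$ are simple. So for large $C_1$, this increment has the sign of $-\Phi$ and modulus at least $TV_c\delta$ outside their $C_1\delta$-neighborhoods. All increments are $O(TV_c)=O(\delta^2)$, so none jumps over such a neighborhood.

An orbit outside these neighborhoods thus moves monotonically into that of an adjacent zero with $\Phi'>0$. It follows that every orbit eventually stays in
\[
\cU=\{\|Z\|\le C_0\delta,\ |\hat\alpha-\alpha_0|\le2C_1\delta\}
\]
for one zero $\alpha_0$. If $\Phi'(\alpha_0)>0$, this set is forward invariant.

\emph{Convergence.} Let $(z,x)$ be the difference of two points of the convex set $\cU$, and put $\chi=(c_\alpha/b)\Phi'(\alpha_0)\ne0$. The mean value theorem applied to (\ref{map}) gives
\begin{align}
\|z^+\|&\le(1-\lambda T)\|z\|+CT\delta(\|z\|+|x|),\label{dz}\\
|x^+-(1-TV_c\chi)x|&\le CTV_c(\|z\|+\delta|x|).\label{dx}
\end{align}

If $\chi>0$, the norm $\max\{\|z\|/\sqrt\delta,|x|\}$ contracts by the factor $\max\{1-\lambda T/2,\,1-TV_c\chi/2\}$. Thus $\cU$ contains a unique fixed point, which attracts all of $\cU$ exponentially.

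If $\chi<0$, consider a nonzero difference in the cone $\|z\|\le\sqrt\delta|x|$. By (\ref{dz}) and (\ref{dx}),
\[
|x^+|\ge(1+TV_c|\chi|/2)|x|,\qquad \|z^+\|\le\sqrt\delta|x|.
\]
The difference stays in the cone and grows geometrically. Two distinct orbits that remain in $\cU$ must therefore satisfy $\|z\|>\sqrt\delta|x|$ at every step. Then (\ref{dz}) gives $\|z^+\|\le(1-\lambda T/2)\|z\|$, so they approach each other exponentially. Comparing an orbit with its own shift shows that it converges exponentially to a fixed point, and this point is unique.

In both cases, uniqueness persists for small $\delta$ if $C_0$ and $C_1$ are enlarged by a fixed factor. A fixed point gives a $T$-periodic solution of (\ref{red}), which varies by $O(T)$ over a period. Lipschitz dependence on initial data extends the convergence to all times. This proves Proposition~\ref{p2}(i).

\emph{The exceptional set.} Let $\chi<0$. The points whose orbits remain in $\cU$ form a closed set. By the cone property, it meets each line $Z=\text{const}$ at most once, so it is null by Fubini's theorem. Its product with the yaw circle is also null. For $V_c>0$, the change of variables and each time-$kT$ flow map are diffeomorphisms between open sets. The initial states whose solutions eventually stay in this $\cU$ thus lie in a countable union of null sets. Together with the case $\chi>0$, this proves Proposition~\ref{p2}(ii).

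\end{document}
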